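# The two-pass p-filter: uniformly more powerful multi-layer FDR control

Claude

*Autonomous unpublished manuscript*

**Abstract**

The p-filter of Barber and Ramdas takes $n$ p-values and $M$ arbitrary partitions ("layers") of the hypotheses, and controls the false discovery rate (FDR) of every layer under positive dependence (PRDS). It never rejects more than the Benjamini-Hochberg (BH) procedure when individual hypotheses form one of the layers. We give two ways of adding a second pass. Each keeps all discoveries of the p-filter, runs in polynomial time, and controls the FDR of every layer in finite samples.

The first needs only the original assumptions. If $j$ out of a pool of $s$ related hypotheses have very small p-values, it raises the threshold of the others by a factor arbitrarily close to $s/(s-j)$, however sparse the signals are. In a sparse benchmark we prove that this factor is optimal, and that neither closed BH nor any anchored procedure attains it. The second applies when the p-values also fall into known independent blocks. It spends the error budget that each layer saves because the other layers filter out its nulls. In a group-sparse Gaussian model its power tends to one in a region where the p-filter and its adaptive version have power tending to zero. For a range of sparsity levels it attains the optimal boundary.

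## 1 Introduction

Large testing problems are often reported at several resolutions. An fMRI study may test one hypothesis for each voxel and time delay, and then also list the voxels and brain regions in which something was found. Each list needs its own error guarantee, and the lists should agree with each other. Barber and Ramdas [2] solved this problem with the p-filter. Their main result, Theorem 4 of [2], bounds the FDR of every layer under PRDS, whether or not the layers are nested.

In the p-filter a layer can only remove discoveries. Suppose that a voxel responds overwhelmingly at two delays and moderately at a third. The third p-value faces the same individual threshold as an isolated p-value elsewhere in the brain. Likewise, when the coarse layers discard nearly all hypotheses, the individual threshold is still corrected for all $n$ of them.

We show that both inefficiencies can be reduced without giving up any discovery. *Recycling* (Theorem 1) uniformly improves the p-filter under exactly the assumptions of [2]. Its gain persists in the sparse limit, where its size is optimal (Theorem 2). *Refunding* (Theorem 3) uniformly improves the p-filter when some independence is known. It can raise thresholds by a polynomial factor, which changes the signal strength needed for recovery (Theorem 4).

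**Related work** Ramdas, Barber, Wainwright and Jordan [17] extended the p-filter to weights, overlapping groups, arbitrary dependence and, under independence, adaptivity to the null proportion. With unit weights and PRDS their procedure is the original one. Knockoff and e-value analogues appear in [12] and [9].

Uniform improvements of BH under PRDS were given by Solari and Goeman [19], by Goeman [10] (closed BH), and by Ramdas [16] (anchored BH). The last two use the e-closure principle of [20]. Ramdas remarks that anchoring extends to the p-filter, without developing that extension, and that gains should not be expected when nearly all hypotheses are null. These are the closest results to our Theorem 1, which also spends the budget of the non-nulls. Section 3.2 gives a formal comparison. Passing the level of a rejected hypothesis to others is an idea from familywise error control [11, 7], and closed BH also profits from unusually small p-values.

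Theorem 3 borrows two ideas from Fithian and Lei [8] and Luo, Fithian and Lei [15]: bounding each null's contribution to the FDR conditionally, and giving unused budget to a fallback test. We do not need the conditional law of the data. We also move budget between hypotheses according to the observed discoveries, in all layers at once. Data-driven weights can increase power for a single FDR [14], including the FDR of a filtered rejection set [13, 6]. Those methods do not give guarantees for several layers together, and need not retain the discoveries of the p-filter.

**Outline** Section 2 reviews the p-filter. Section 3 develops recycling and Section 4 develops refunding. Section 5 gives an algorithm, Section 6 a worked example, and Section 7 some open questions. The longer proofs are in Appendix A.

## 2 Background

### 2.1 Layers and the p-filter

Let $P\in[0,1]^n$ be the p-values and $\mathcal H^0\subseteq[n]$ the true nulls. Layer $m\in[M]$ is a partition $A^m_1,\dots,A^m_{G_m}$ of $[n]$, with target level $\alpha_m\in(0,1)$. Its null groups are $\mathcal H^0_m=\{g:A_g^m\subseteq\mathcal H^0\}$. A rejection set $S\subseteq[n]$ selects the groups $S_m=\{g:A^m_g\cap S\neq\varnothing\}$, and
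$$\mathrm{FDP}_m(S)=\frac{|S_m\cap\mathcal H^0_m|}{1\vee|S_m|}.$$
Throughout, $0/0=0$ and vectors are ordered coordinatewise. The Simes p-value [18] of a nonempty set $A$ is $\mathrm{Simes}(P_A)=\min_k|A|P_{(k)}/k$, where the order statistics are taken within $A$. Write $Q^m_g=\mathrm{Simes}(P_{A^m_g})$.

Call $S$ *self-consistent* if $Q^m_g\le\alpha_m|S_m|/G_m$ for all $m$ and all $g\in S_m$. Unions of such sets are self-consistent, so there is a largest one, $\widehat S=\widehat S(P)$.

This set is the output of the p-filter. Indeed, the set returned in [2] is self-consistent. Conversely, for a self-consistent $S$ the thresholds $\alpha_m|S_m|/G_m$ are admissible in the sense of [2], so they lie below the maximal thresholds used there. We write
$$K_m=|\widehat S_m|,\qquad t_m=\alpha_mK_m/G_m .$$
Lowering p-values preserves self-consistency. Hence $\widehat S$, $K_m$ and $t_m$ are nonincreasing functions of $P$.

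### 2.2 The existing guarantee

The assumptions of [2] are PRDS [4] and super-uniformity. For every $i\in\mathcal H^0$,
$$t\mapsto\mathbb P\{P\in D\mid P_i\le t\}\text{ is nondecreasing, where defined, for every nondecreasing set }D,\tag{1}$$
$$\mathbb P\{P_i\le t\}\le t\quad\text{for all }t\in[0,1].\tag{2}$$
Under (1) and (2), Theorem 4 of [2] states that $\mathbb E[\mathrm{FDP}_m(\widehat S)]\le\alpha_m|\mathcal H^0_m|/G_m$ for every $m$. With a single layer of singletons, the procedure is BH [3]. The guarantee rests on the following known inequality.

**Lemma 1** ([5, 2, 17])**.** *Assume (1) and (2). For every nonempty $A\subseteq\mathcal H^0$ and every nonincreasing $f:[0,1]^n\to[0,\infty)$,*
$$\mathbb E\left[\frac{\mathbf 1\{\mathrm{Simes}(P_A)\le f(P)\}}{f(P)}\right]\le1 .$$

The case $|A|=1$ is Corollary 1 of [2]. For general $A$, let $k$ be the number of BH rejections in $P_A$ at level $f(P)$, and put $f'=fk/|A|$. Then $f'$ is nonincreasing, and the ratio above equals $|A|^{-1}\sum_{i\in A}\mathbf 1\{P_i\le f'\}/f'$ almost surely.

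## 3 Recycling under positive dependence

### 3.1 The procedure and its guarantee

Before seeing the data, choose $\theta\in(0,1)$, a partition of $[n]$ into *pools*, and a nonempty set $O\subseteq[M]$ of *open* layers. Each group of an open layer must lie inside one pool. There is no restriction on the other layers. For $m\in O$, let $s^m_C$ be the number of groups of layer $m$ in pool $C$, and let $\kappa_m=\max_Cs^m_C$.

In the fMRI example, a pool could consist of the delays at one voxel, with the layer of individual hypotheses open.

First run the p-filter. Call $i\in\widehat S$ a *donor* if
$$P_i\le\delta:=(1-\theta)\min_{m\in O}\frac{\alpha_mK_m^2}{\kappa_m^2\,G_m\,n}.\tag{3}$$
Let $j^m_C$ be the number of groups of layer $m$ in $C$ that contain a donor, capped at $s^m_C-1$. Define
$$w^m_C=1+\theta\,\frac{j^m_C}{s^m_C-j^m_C}.$$
The output $S^{\rm rec}$ is the largest set $S\supseteq\widehat S$ with the following properties.

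- **(R1)** Every element of $S\setminus\widehat S$ lies in a pool that contains a donor.
- **(R2)** $S_m=\widehat S_m$ for $m\notin O$.
- **(R3)** If $m\in O$ and $g\in S_m\setminus\widehat S_m$ lies in pool $C$, then $Q^m_g\le w^m_C\,\alpha_m|S_m|/G_m$.

These properties hold for $\widehat S$ and are preserved by unions, so the largest set exists.

**Theorem 1.** *For every $P$ we have $S^{\rm rec}\supseteq\widehat S$. Under (1) and (2),*
$$\mathbb E[\mathrm{FDP}_m(S^{\rm rec})]\le\alpha_m\qquad\text{for all }m=1,\dots,M .$$

The difficulty is that a donor may be null. Its budget has then been spent already, and no part of $\alpha_m$ has been held in reserve. The proof uses the fact that extra false discoveries raise the FDP only by diluting true discoveries. If a layer has $d$ non-null groups, the damage is proportional to $d$. So is the unused budget $\alpha_md/G_m$, and the unknown $d$ cancels.

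If only the layer of singletons, say $m=1$, is open, then $\delta=(1-\theta)\alpha_1(K_1/(\kappa_1n))^2$. For instance, take pools of size three, $K_1/n=0.2$, $\alpha_1=0.05$ and $\theta=1/2$. Two discoveries below $10^{-4}$ then raise the threshold of the third p-value in their pool from $0.01$ to at least $0.02$. With $M=1$, Theorem 1 gives a uniform improvement of BH.

### 3.2 Existing work: closed and anchored procedures

We compare methods in a sparse benchmark where the limits can be computed exactly. Fix integers $1\le j<s$, a level $\alpha<(s-j)/s$, and $u>0$. Layer 1 consists of singletons and layer 2 of $G$ groups of size $s$, with $\alpha_1=\alpha_2=\alpha$. Let $\eta\to0$ and $\eta G\to\infty$.

Each group is active independently with probability $\eta$. In an active group the first $j$ p-values equal $0$ and the remaining *weak* p-values equal $u\alpha\eta$. All other p-values equal $1$. A procedure *succeeds at $u$* if its rejection set differs from $\{i:P_i<1\}$ in $o_{\mathbb P}(\eta G)$ elements.

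We consider three classes of procedures.

- A procedure is *valid* if $\mathbb E[\mathrm{FDP}_1]\le\alpha$ for every $\mathcal H^0$ and every law satisfying (1) and (2).
- It is *symmetric* if the multiset of rejected p-values is determined by the multiset of all p-values. Closed BH is valid and symmetric.
- It is *anchored* if, for every such $\mathcal H^0$ and law, there is $F\ge0$ with $\mathbb EF\le1$ and
$$\mathrm{FDP}_1(S)\le\mathrm{FDP}_1(\widehat S)+\alpha\,(1-|\mathcal H^0|/n)\,F .\tag{4}$$

Condition (4) is the certificate of [16, equations (1) and (3)] with the p-filter as baseline. It allows any auxiliary e-values, including ones designed for the group structure.

**Theorem 2.** *In this benchmark:*

(a) *Recycling, with the groups as pools and $O=\{1\}$, succeeds at every $u<1+\theta j/(s-j)$.*

(b) *No valid procedure succeeds at any $u>s/(s-j)$.*

(c) *No anchored procedure succeeds at any $u>\max\{1,\,j/(s-j)\}$.*

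(d) *Neither the p-filter nor any valid symmetric procedure succeeds at any $u>1$.*

As $\theta\uparrow1$, the limits in (a) and (b) meet. For pairs ($s=2$, $j=1$), recycling handles weak p-values almost twice as large as those handled by the p-filter, closed BH or any anchored procedure. The proof of (c) also applies with BH as the baseline.

## 4 Refunding with independent blocks

Now suppose that, in addition to (1) and (2),
$$[n]\text{ is partitioned into known blocks whose p-value vectors are mutually independent.}\tag{5}$$
Dependence within a block is allowed, and a block may contain both nulls and non-nulls. Independent p-values correspond to blocks of size one. The layers remain arbitrary.

Let $N^m_g$ be the union of the blocks that meet $A^m_g$, and set
$$\Delta_m=\max_h\big|\{g:N^m_g\cap A^m_h\ne\varnothing\}\big| .$$
For independent p-values, $N^m_g=A^m_g$ and $\Delta_m=1$. We write $P^{N\to x}$ for $P$ with all coordinates in $N$ replaced by $x$.

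### 4.1 The procedure and its guarantee

The p-filter reserves a budget $\alpha_m/G_m$ for each group of layer $m$. A null group uses much less if it has little chance of passing the other layers. We first estimate this saving.

Fix a group $g$ of layer $m$. Put $N=N^m_g$ and $t^+_\ell=t_\ell(P^{N\to0})>0$, and define
$$\pi^m_g(P)=\min_{\ell\in[M]}\ \sum_{h:\,A^\ell_h\cap A^m_g\neq\varnothing}\frac{|A^\ell_h\cap N|}{|A^\ell_h|}\left(\frac1{t^+_\ell}-\frac1{Q^\ell_h}\right)^{-1}.\tag{6}$$
A term is read as $+\infty$ if $Q^\ell_h\le t^+_\ell$. The function $\pi^m_g$ is nonincreasing in $P$. It will serve as a bound on the chance that $g$ is selected.

Call $g$ *quiet* if, for every $\ell$, each $i\in N$ that lies in a selected group of layer $\ell$ has $P_i>t_\ell$. The *refund* of layer $m$ is
$$b_m=\min\Big\{c_m,\sum_g\rho^m_g\Big\},\qquad
\rho^m_g=\mathbf 1\{g\text{ quiet}\}\,\min\left\{\frac{\alpha_m}{\Delta_mG_m},\ \Big(\frac{\alpha_m}{G_m}-\frac{\pi^m_g}{K_m+1}\Big)_+\right\}.\tag{7}$$
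Here $c_m\in[0,\alpha_m]$ is a cap fixed in advance. The choice $c_m=\alpha_m$ imposes no cap.

The refund is distributed by any prespecified rule that maps $\widehat S$ to shares $a^m_g(\widehat S)\ge0$ with $\sum_ga^m_g(\widehat S)\le1$. For a layer of singletons, a natural rule is *window allocation*. It gives equal shares to the unrejected hypotheses whose groups were selected in all other layers.

Let $\sigma(P)=(\widehat S,b_1,\dots,b_M)$. Call group $g$ of layer $m$ *eligible* if $\sigma(P^{N^m_g\to1})=\sigma(P)$. Thus an eligible group has not used its own data to attract budget. The output $S^{\rm ref}$ is the largest $S\supseteq\widehat S$ such that, for all $m$ and all $g\in S_m\setminus\widehat S_m$,
$$g\text{ is eligible}\qquad\text{and}\qquad Q^m_g\le b_m\,a^m_g(\widehat S)\,|S_m| .\tag{8}$$
This condition is again preserved by unions.

**Theorem 3.** *For every $P$ we have $S^{\rm ref}\supseteq\widehat S$. Under (1), (2) and (5), for all caps and allocation rules,*
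$$\mathbb E[\mathrm{FDP}_m(S^{\rm ref})]\le\alpha_m\qquad\text{for all }m=1,\dots,M .$$

This procedure is not monotone in $P$, since an additional first-pass discovery can dilute the shares. Lemma 1 therefore does not apply directly. We will show that the procedure is monotone on each level set of $\sigma$, and use the following local form of the lemma.

**Lemma 2.** *Assume (1) and (2). Let $A\subseteq\mathcal H^0$ be nonempty, let $I\subseteq[0,1]^n$ be a nondecreasing set, and let $f:I\to[0,\infty)$ be nonincreasing. Then*
$$\mathbb E\left[\mathbf 1\{P\in I\}\,\frac{\mathbf 1\{\mathrm{Simes}(P_A)\le f(P)\}}{f(P)}\right]\le\mathbb P\{P\in I\}.$$

*Proof.* Let $f'=f\wedge1$ on $I$ and $f'=1$ off $I$. Then $f'$ is nonincreasing. Since a Simes p-value is at most one, replacing $f$ by $f'$ does not decrease the ratio on $I$, and the ratio for $f'$ equals one off $I$. Apply Lemma 1 to $f'$ and subtract $\mathbb P\{P\notin I\}$. □

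### 4.2 Power in a group-sparse Gaussian model

Let layer 1 consist of singletons and layer 2 of $G$ groups of size $s$, with $\alpha_1=\alpha_2=\alpha$. Fix $\beta\in(0,1)$ and $\gamma,r>0$, let $s\to\infty$, and set
$$\varepsilon=s^{-\beta},\qquad\eta=s^{-\gamma},\qquad\mu=\sqrt{2r\log s}.$$
Assume $\eta G\to\infty$. Each group is active independently with probability $\eta$. Within an active group, each hypothesis is a signal independently with probability $\varepsilon$. With $\mathcal H^1$ the set of signals,
$$P_i=1-\Phi\big(\mu\mathbf 1\{i\in\mathcal H^1\}+Z_i\big).$$
The noise $Z$ is jointly Gaussian with standard margins, and is independent of the active groups and signals. It is independent across blocks and nonnegatively correlated within them. Each block lies inside a group and has size at most a constant $\Delta$. Given $\mathcal H^1$, assumptions (1), (2) and (5) hold, the first by [4].

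The *power* of $S$ is $\mathbb E[\,|S\cap\mathcal H^1|/(1\vee|\mathcal H^1|)\,]$. Define
$$r_*=\max\Big\{\beta,\ \big(\sqrt{1+\gamma}-\sqrt{1-\beta}\big)^2\Big\}.$$
We always have $r_*<\beta+\gamma$. Moreover, $r_*=\beta$ whenever $\gamma\le2\sqrt{\beta(1-\beta)}$.

**Theorem 4.** (a) *If $r>r_*$, then refunding with window allocation in layer 1, $c_1=\alpha/(2\Delta)$ and $c_2=0$ has power tending to one.*

*For the remaining statements, let the noise be independent.*

(b) *If $r<\beta+\gamma$, the p-filter has power tending to zero. So does the adaptive p-filter of [17], with unit weights and fixed tuning constants. Every procedure that is valid in the sense of Section 3.2 has power at most $\alpha+o(1)$.*

(c) *If $r<\beta$, every procedure with $\mathbb E[\mathrm{FDP}_1]\le\alpha$ for independent p-values has power at most $\alpha+o(1)$.*

For example, when $\beta=\gamma=1/2$, refunding has full asymptotic power for $r>1/2$, which is optimal. The p-filter fails for all $r<1$.

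Parts (b) and (c) are included to measure the gain in (a). Part (b) covers all closed and anchored procedures that are valid under PRDS, and shows that an assumption beyond (1) and (2) is needed. Part (c) is the familiar boundary for sparse multiple testing [1], applied inside the active groups.

## 5 Algorithm

Both second passes can be computed by deletion.

**Algorithm 1** The second pass

1. Run the p-filter. Compute the donors and weights, or the refunds and eligible groups.
2. Initialize $S$. For recycling, take the largest set satisfying (R1) and (R2). For refunding, take all $i$ whose group in each layer is selected or eligible.
3. While some $g\in S_m\setminus\widehat S_m$ violates its threshold in (R3) or (8), remove $A^m_g$ from $S$.
4. Output $S$.

The thresholds increase with $S$. So, as long as $S$ contains the target set, a violating group cannot meet the target set, and deleting it preserves the containment. The final $S$ satisfies all constraints and therefore equals the target set. There are at most $n$ deletions.

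Recycling needs one run of the p-filter. Evaluating $\sigma$ needs at most $1+\sum_mG_m$ runs, so a direct implementation of refunding needs at most $(1+\sum_mG_m)^2$.

## 6 A worked example

Take $1000$ hypotheses in $100$ groups of ten, with blocks of size one and $\alpha_1=\alpha_2=0.2$. Suppose ten groups each contain five p-values equal to $0$ and five equal to $0.25$. All other p-values equal $1$. The p-filter rejects the $50$ zeros, and $t_1=0.01$.

Each of the $900$ hypotheses in the unselected groups is quiet and has $t_2^+=0.022$. Formula (6) gives $\pi^1_i=0.1/(1/0.022-1)\approx0.00225$. With $c_1=0.2$ and $c_2=0$,
$$b_1\approx900\,(0.0002-0.00225/51)\approx0.140 .$$
About seventy percent of the individual budget is returned. The $50$ remaining hypotheses in the selected groups are eligible. Under window allocation their threshold at $|S|=100$ is about $0.28$, so all of them are rejected.

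## 7 Conclusion

The p-filter can be enlarged without losing FDR control in any layer. Under its own assumptions, recycling gives a constant-factor gain in thresholds that is optimal in the sparse benchmark. With independent blocks, refunding gives a polynomial gain. In exchange, an enlarged layer is guaranteed the nominal level $\alpha_m$ in place of $\alpha_m|\mathcal H^0_m|/G_m$.

Several questions remain. We have not shown that the two passes can be combined, or that the donor threshold (3) is the largest possible. The optimal boundary for $\gamma>2\sqrt{\beta(1-\beta)}$ is not settled here. Finally, our comparisons with closed, anchored and adaptive procedures are separations in the stated models. The pointwise containment is over the p-filter itself.

## A Proofs

### A.1 Proof of Theorem 1

For $m\notin O$ the selected groups are those of the p-filter, so its guarantee applies.

*Monotonicity.* If $P'\le P$, then $\widehat S$, $\delta$, the donor set and all weights are at least as large at $P'$ as at $P$. Hence $S^{\rm rec}(P)\cup\widehat S(P')$ satisfies (R1)–(R3) at $P'$. Thus $S^{\rm rec}$ is nonincreasing in $P$.

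*Splitting the false discoveries.* Fix $m\in O$ and drop it from the notation. Let $R=|S^{\rm rec}_m|$. If $K=0$ there are no donors and no rejections, so we work on $\{K\ge1\}$.

Let $d_C$ be the number of non-null groups in pool $C$, and let $d=\sum_Cd_C$. Call a pool *null* if $d_C=0$. For $0<d_C<s_C$, define the constant
$$w^*_C=1+\theta\,\frac{d_C}{s_C-d_C}.$$
Write the number of selected null groups as $V_0+V_1+V_2$, where

- $V_0$ counts those in null pools that belong to $\widehat S_m$;
- $V_1$ counts those in non-null pools $C$ with $Q_g\le w^*_C\alpha R/G$;
- $V_2$ counts the rest.

Since $w_C^*\ge1$ and $R\ge K$, no group counted by $V_2$ belongs to $\widehat S_m$. Therefore $R\ge K+V_2$.

Every group counted by $V_2$ lies in a pool with a null donor. In a null pool this follows from (R1). In a non-null pool, (R3) forces $w_C>w^*_C$ and hence $j_C>d_C$, so some null group contains a donor. If $U$ is the number of null donors, it follows that $V_2\le\kappa U$.

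There are at most $d$ non-null pools, so $K-V_0\le\kappa d$. Combining these facts,
$$\frac{V_0+V_2}{R}\le\frac{V_0+V_2}{K+V_2}=\frac{V_0}K+\frac{V_2(K-V_0)}{K(K+V_2)}\le\frac{V_0}K+\kappa^2d\,\frac U{K^2}.\tag{9}$$

*Taking expectations.* Apply Lemma 1 to each null group, with $f=\alpha K/G$ in null pools and $f=w^*_C\alpha R/G$ in non-null pools. Both functions are nonincreasing. Since $(s_C-d_C)w^*_C=s_C-d_C+\theta d_C$,
$$\mathbb E\Big[\frac{V_0}K+\frac{V_1}R\Big]\le\frac\alpha G\,(G-d+\theta d).$$
Next put $c=(1-\theta)\alpha/(\kappa^2Gn)$. Every donor has $P_i\le cK^2$, so Lemma 1 gives
$$\mathbb E\Big[\frac U{K^2}\Big]\le c\sum_{i\in\mathcal H^0}\mathbb E\left[\frac{\mathbf 1\{P_i\le cK^2\}}{cK^2}\right]\le cn .$$
By (9),
$$\mathbb E[\mathrm{FDP}_m(S^{\rm rec})]\le\frac\alpha G(G-d+\theta d)+\frac{(1-\theta)\alpha d}G=\alpha.\qquad\square$$

### A.2 Proof of Theorem 2

Let $k$ be the number of active groups, so that $k/(\eta G)\to1$ in probability. The p-filter rejects all zeros and no ones, so $t_1\le\alpha k/G$. If $u>1$, then with probability tending to one it rejects no weak p-value. This proves the first claim of (d). The same argument applies to BH.

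(a) Every zero is a donor, so every active pool has weight at least $w=1+\theta j/(s-j)$. The set of all $sk$ coordinates in active groups satisfies (R1) and (R2). It satisfies (R3) if $u\alpha\eta\le w\alpha k/G$, which has probability tending to one for $u<w$. By (R2), nothing else is rejected.

(b) Let $q=\min\{1,u\alpha\}$. With probability $q$ draw $P$ from the benchmark, and otherwise set all p-values to one. Declare the last $s-j$ coordinates of every group null, and the others non-null.

A null p-value equals $u\alpha\eta$ with probability $q\eta\le u\alpha\eta$, and otherwise equals one. So (2) holds. The vector $P$ is a nonincreasing function of independent bits, namely the initial coin and the activity indicators. For $u\alpha\eta\le t<1$, conditioning on $P_i\le t$ sets two of these bits to one. So (1) holds.

For a procedure that succeeds at $u$, $\mathrm{FDP}_1\to(s-j)/s$ in probability on the benchmark branch. Its FDR is then at least $q(s-j)/s-o(1)$. If $u>s/(s-j)$, then $q(s-j)/s>\alpha$, so the procedure is not valid.

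(c) Use the same law. By (4),
$$\mathbb E\big[(\mathrm{FDP}_1(S)-\mathrm{FDP}_1(\widehat S))_+\big]\le\alpha j/s .$$
For $u>1$ we have $\mathrm{FDP}_1(\widehat S)=0$ with probability tending to one. Success therefore requires $q(s-j)\le\alpha j$. This is false if $q=1$, because $\alpha<(s-j)/s$. If $q=u\alpha$, it says $u\le j/(s-j)$.

(d) Put $h=\lceil2\eta G\rceil$ and declare $jh$ fixed coordinates non-null. From the nulls form $G'=\lfloor(n-jh)/(s-j)\rfloor$ disjoint sets of size $s-j$. Activate these independently with probability $\eta'=\eta G/G'\sim\eta(s-j)/s$, and let $k'$ be the number activated.

Assign the value $u\alpha\eta$ to the activated sets, $0$ to the first $j\min\{k',h\}$ non-nulls, and $1$ to everything else. Use this vector with probability $q'=\min\{1,u\alpha\eta/\eta'\}$, and otherwise set all p-values to one. Assumptions (1) and (2) hold as in (b).

A binomial law with success probability $p$ is within total variation distance $p$ of the Poisson law with the same mean. Hence the laws of $k'$ and $k$ are within $\eta+\eta'=o(1)$. Also $\mathbb P\{k'>h\}\to0$. On the first branch, the law of the multiset of p-values is thus within $o(1)$ of its law in the benchmark.

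A symmetric procedure that succeeds at $u$ therefore has $\mathrm{FDP}_1\to(s-j)/s$ on that branch. Its FDR is at least $\min\{(s-j)/s,\,u\alpha\}-o(1)$, which eventually exceeds $\alpha$ if $u>1$. □

### A.3 Proof of Theorem 3

If $N$ is a union of blocks, then $P_N$ satisfies (1) and (2) and is independent of $P_{-N}$. Lemmas 1 and 2 may therefore be applied to $P_N$ conditionally on $P_{-N}$.

*Step 1: quiet groups.* We claim that if group $g$ of layer $m$ is quiet and $N=N^m_g$, then
$$g\notin\widehat S_m\qquad\text{and}\qquad\widehat S(P^{N\to1})=\widehat S(P).\tag{10}$$
A selected group $A$ of layer $\ell$ contains, for some $k\ge1$, at least $k$ p-values that are at most $t_\ell k/|A|\le t_\ell$. By quietness none of them is indexed by $N$. Since $A^m_g\subseteq N$, the group $g$ is not selected. Also $\widehat S(P)$ remains self-consistent at $P^{N\to1}$. Monotonicity of $\widehat S$ gives (10).

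*Step 2: level sets of $\sigma$.* Suppose $P\le P'$ and $\widehat S(P)=\widehat S(P')$. Groups that are quiet at $P$ are quiet at $P'$, and $\pi^m_g(P')\le\pi^m_g(P)$. Hence
$$b_m(P)\le b_m(P')\quad\text{for all }m.\tag{11}$$
Together with monotonicity of $\widehat S$, this yields
$$P\le P'\le P''\ \text{ and }\ \sigma(P)=\sigma(P'')\quad\Longrightarrow\quad\sigma(P')=\sigma(P).\tag{12}$$

*Step 3: the refund is unspent.* We show that
$$\mathbb E[\mathrm{FDP}_m(\widehat S)]+\mathbb E[b_m]\le\alpha_m.\tag{13}$$
Write $X_g=\mathbf 1\{g\in\widehat S_m\}/K_m$. First consider a group with $N=N^m_g\subseteq\mathcal H^0$. Condition on $P_{-N}$, which fixes $P^*=P^{N\to1}$ and every $t^+_\ell$.

We use the identity
$$\frac{|A|}{\mathrm{Simes}(P_A)}=\sup_{0<x\le1}\frac{|\{i\in A:P_i\le x\}|}x .$$
For $A=A^\ell_h$ meeting $A^m_g$, splitting the count between $A\cap N$ and $A\setminus N$ gives
$$\frac{|A|}{Q^\ell_h(P)}\le\frac{|A\cap N|}{\mathrm{Simes}(P_{A\cap N})}+\frac{|A|}{Q^\ell_h(P^*)} .$$
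So if $Q^\ell_h(P^*)>t^+_\ell$, the event $Q^\ell_h(P)\le t^+_\ell$ implies
$$\mathrm{Simes}(P_{A\cap N})\le\frac{|A\cap N|}{|A|}\left(\frac1{t^+_\ell}-\frac1{Q^\ell_h(P^*)}\right)^{-1}.$$
By Lemma 1 with constant $f$, the conditional probability of this is at most the right side.

If $g$ is selected, then in every layer $\ell$ some group meeting $A^m_g$ has $Q^\ell_h\le t_\ell\le t^+_\ell$. A union bound gives $\mathbb P\{g\in\widehat S_m\mid P_{-N}\}\le\pi^m_g(P^*)$. On that event, $K_m\ge|\widehat S_m(P^*)\cup\{g\}|$. Lemma 1 with $f=t_m$ also bounds $\mathbb E[X_g\mid P_{-N}]$ by $\alpha_m/G_m$. Thus
$$\mathbb E[X_g\mid P_{-N}]\le x_g:=\min\left\{\frac{\alpha_m}{G_m},\ \frac{\pi^m_g(P^*)}{|\widehat S_m(P^*)\cup\{g\}|}\right\}.$$
If $\rho^m_g>0$, then $g$ is quiet, and by (10) the last denominator equals $K_m+1$. Since $\pi^m_g(P^*)\le\pi^m_g(P)$, we obtain $x_g+\rho^m_g\le\alpha_m/G_m$ pointwise. Therefore $\mathbb E[X_g+\rho^m_g]\le\alpha_m/G_m$.

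Now consider the groups with $N^m_g\not\subseteq\mathcal H^0$, and let $d=G_m-|\mathcal H^0_m|$. Each such $N^m_g$ meets a non-null group, so there are at most $\Delta_md$ of them. By (7), their $\rho^m_g$ sum to at most $\alpha_md/G_m$. The null ones among them have $\mathbb EX_g\le\alpha_m/G_m$ by Lemma 1.

Adding the two cases bounds the left side of (13) by $\alpha_m(G_m-d)/G_m+\alpha_md/G_m=\alpha_m$.

*Step 4: the second pass spends at most the refund.* Fix $g\in\mathcal H^0_m$, put $N=N^m_g$, and condition on $P_{-N}$. Then $\sigma^*=\sigma(P^{N\to1})$ is fixed. Define
$$I=\{p\in[0,1]^N:\sigma(p,P_{-N})=\sigma^*\}.$$
The group $g$ is eligible exactly when $P_N\in I$, and $I$ is nondecreasing by (12). On $I$, the first-pass set, the refunds and the shares are constant. Let $v$ be the value of $b_ma^m_g(\widehat S)$ there.

We claim that $S^{\rm ref}$ is nonincreasing on $I$. Let $P'\le P$ both have summary $\sigma^*$, and let group $h$ of any layer $\ell$ be eligible at $P$. We have
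$$P'\le(P')^{N^\ell_h\to1}\le P^{N^\ell_h\to1},$$
and both ends have summary $\sigma^*$. By (12), $h$ is eligible at $P'$. Its Simes p-value is no larger at $P'$. Hence $S^{\rm ref}(P)$ satisfies (8) at $P'$, which proves the claim.

If $v>0$, apply Lemma 2 with $f=v|S^{\rm ref}_m|$ to get
$$\mathbb E\left[\frac{\mathbf 1\{g\in S^{\rm ref}_m\setminus\widehat S_m\}}{|S^{\rm ref}_m|}\ \middle|\ P_{-N}\right]\le v\,\mathbb P\{P_N\in I\mid P_{-N}\}\le\mathbb E\big[b_ma^m_g(\widehat S)\mid P_{-N}\big].$$
If $v=0$, the left side vanishes because $Q^m_g>0$ almost surely.

Sum over the null groups, and use $|S^{\rm ref}_m|\ge K_m$ for the first-pass discoveries. This gives
$$\mathbb E[\mathrm{FDP}_m(S^{\rm ref})]\le\mathbb E[\mathrm{FDP}_m(\widehat S)]+\mathbb E[b_m],$$
and (13) completes the proof. □

### A.4 Proof of Theorem 4

Let $n_1=n\eta\varepsilon$. The number of active groups is $(1+o_{\mathbb P}(1))\eta G$, and $|\mathcal H^1|=(1+o_{\mathbb P}(1))n_1$. We write "w.h.p." for "with probability tending to one".

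We will use the following bound twice. Fix $\alpha'\in(0,1)$ and take at most $\nu$ independent super-uniform variables $U_i$. As $x\to\infty$, uniformly in $\nu$, w.h.p.
$$|\{i:U_i\le\alpha'y/\nu\}|<y-x\qquad\text{for all integers }y\ge2x/(1-\alpha').\tag{14}$$
Indeed, the count has mean at most $\alpha'y$, while $y-x\ge(1+\alpha')y/2$. Chernoff's inequality bounds each failure probability by $e^{-cy}$ with $c=c(\alpha')>0$, and we sum over $y$.

**Part (a).** *The first pass selects few groups.* Given the active groups, the Simes p-values of the inactive groups are independent and super-uniform. Zeroing a block alters only one group. Apply (14) with $\nu=G$, $\alpha'=\alpha$ and $x=2\eta G$, and put $C_0=4/(1-\alpha)$. W.h.p., $K_2(P^{N\to0})\le C_0\eta G$ for all blocks $N$ simultaneously.

On this event, the threshold $t_2^+$ of every singleton is at most $C_0\eta$. Also $t_1\le C_0\eta$, and the selected groups contain at most $C_0\eta n$ hypotheses.

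*It makes many discoveries in most active groups.* Call a signal *strong* if $P_i\le\alpha\eta/(2s)$. By the Gaussian tail estimate, the number of strong signals in an active group has mean
$$\lambda=s^{\,1-\beta-(\sqrt{1+\gamma}-\sqrt r)_+^2+o(1)},$$
which tends to infinity because $r>r_*$. This number is a sum of independent block counts in $[0,\Delta]$, so its variance is at most $\Delta\lambda$.

Call a group *rich* if it has at least $\lambda/2$ strong signals. By Chebyshev's inequality an active group is rich w.h.p., so w.h.p. there are at least $\eta G/2$ rich groups. Each has Simes p-value at most $\alpha\eta/2$. The set of strong signals in rich groups is then self-consistent, and so it is contained in $\widehat S$. Hence
$$K_1\ge\eta G\lambda/4,\qquad t_2\ge\alpha\eta/2 .$$

*The refund reaches its cap.* A fraction $1-o_{\mathbb P}(1)$ of all groups have Simes p-value at least $2C_0\eta$. These groups are not selected, so every singleton $i$ in them is quiet. Taking $\ell=2$ in (6) gives $\pi^1_i\le2C_0\Delta\eta/s$, and therefore
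$$\frac{\pi^1_i}{K_1+1}\le\frac{8C_0\Delta}{n\lambda}=o(1/n).$$
Since $\Delta_1\le\Delta$, we get $\sum_i\rho^1_i\ge(1-o_{\mathbb P}(1))\alpha/\Delta$. Thus $b_1=c_1$ w.h.p.

*The second pass recovers the signals.* Fix $r'\in(\beta,r)$. Let $T$ be the set of signals $i$ in rich groups such that $P_i\le s^{-r'}$ and all other p-values in the block of $i$ exceed $C_0\eta$.

A signal fails the first p-value condition with probability $o(1)$, and the second with probability at most $\Delta(\varepsilon+C_0\eta)$. By Cauchy–Schwarz, the expected number of signals in groups that are not rich is $o(n_1)$. So $|T|=(1-o_{\mathbb P}(1))n_1$.

If $i\in T\setminus\widehat S$, its block contains no element of $\widehat S$. Raising that block to one leaves the strong signals of its group unchanged. The Simes p-value of the group stays at most $\alpha\eta/2\le t_2$, so $\widehat S$ is unchanged. By (11), $b_1$ stays at its cap, while $b_2=0$. Hence $i$ is eligible.

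Finally, w.h.p.,
$$b_1a^1_i(\widehat S)\,|\widehat S\cup T|\ge\frac{c_1|T|}{C_0\eta n}\ge\frac{c_1\varepsilon}{2C_0}\ge s^{-r'} .$$
The set $\widehat S\cup T$ adds no group in layer 2, so it satisfies (8). Thus $T\subseteq S^{\rm ref}$ w.h.p., which proves (a).

**Part (b), the two p-filters.** The adaptive p-filter divides the singleton level by Storey's estimate of the null proportion, which here tends to one in probability. For a fixed $\alpha'\in(\alpha,1)$, both procedures are therefore w.h.p. contained in BH at level $\alpha'$. By (14) with $\nu=n$ and $x=2n_1$, the BH threshold is $O(\eta\varepsilon)$ w.h.p. If $r<\beta+\gamma$, a signal falls below such a threshold with probability $o(1)$. So the power tends to zero.

**A common argument for the remaining claims.** Fix $\xi\in(0,1/2)$. Suppose we have a joint law for a random null set, the activity indicators and $P$, with three properties:

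1. The marginal law of $P$ is that of the Gaussian model.
2. The procedure satisfies $\mathbb E[\mathrm{FDP}_1(S)]\le\alpha$.
3. Given $P$ and the activity indicators, all but $Y=o_{\mathbb P}(n_1)$ coordinates are null with conditional probability at least $1-2\xi$.

Then
$$\alpha\ge(1-2\xi)\,\mathbb E\left[\frac{(|S|-Y)_+}{1\vee|S|}\right].$$
It follows that $\limsup\mathbb P\{|S|\ge\zeta n_1\}\le\alpha/(1-2\xi)$ for every $\zeta>0$. This probability depends only on the law of $P$. The power in the Gaussian model is thus at most $\zeta+\alpha/(1-2\xi)+o(1)$. Since $\zeta$ and $\xi$ are arbitrary, it suffices to construct such a law for each $\xi$.

Let $L(p)=\exp\{\mu\Phi^{-1}(1-p)-\mu^2/2\}$ be the density of a signal p-value, which is decreasing. Write $\mathbb P_1$ for this law and $\mathbb P_0$ for the uniform law. We have $\mathbb P_0\{L>\tau\}\le\mathbb P_1\{L>\tau\}/\tau$. Under $\mathbb P_1$, $\log L$ is normal with mean $r\log s$ and variance $2r\log s$.

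**Part (c).** Use the Gaussian model itself, with $\tau=\xi/\varepsilon$. Coordinates in inactive groups are null. For large $s$, a coordinate in an active group with $L(P_i)\le\tau$ is null with conditional probability at least $(1-\varepsilon)/(1-\varepsilon+\xi)\ge1-2\xi$. The number $Y$ of remaining coordinates satisfies
$$\mathbb EY\le n_1(1+1/\xi)\,\mathbb P_1\{L>\tau\},$$
which is $o(n_1)$ when $r<\beta$.

**Part (b), all valid procedures.** Put $\omega=\eta/(1-\eta)$ and $\tau=\xi/(\omega\varepsilon)$. Define
$$\varphi=L\wedge\tau-\int_0^1(L\wedge\tau),\qquad\psi=(L-\tau)_+-\int_0^1(L-\tau)_+ .$$
Both functions are nonincreasing, integrate to zero, and are at least $-1$. Also $\varphi\le\tau$ and $\varphi+\psi=L-1$.

Draw the activity indicators as before. Independently, label each coordinate non-null with probability $\xi$. Given the labels and indicators, draw the p-values independently from the following densities.

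| | active group | inactive group |
|---|---|---|
| null | $1+\varepsilon\varphi$ | $1-\omega\varepsilon\varphi$ |
| non-null | $1+\varepsilon\varphi+\varepsilon\psi/\xi$ | $1+\frac{1-\xi}{\xi}\,\omega\varepsilon\varphi$ |

For large $s$ these are nonnegative and $(1-\xi)\omega/\xi\le1$. Averaging over the label gives $1-\varepsilon+\varepsilon L$ in active groups and $1$ in inactive groups. This is property 1.

Now fix the labels. Averaging the first row over activity shows that null p-values are uniform. In each row, the active density minus the inactive density is nonincreasing with integral zero. So activating a group makes its coordinates stochastically smaller.

For a null $i$, the conditional probability that its group is active given $P_i=p$ is $\eta(1+\varepsilon\varphi(p))$, which is nonincreasing in $p$. Given that activity indicator, the other coordinates are independent of $P_i$. Hence $\mathbb P\{P\in D\mid P_i=p\}$ is nondecreasing in $p$ for every nondecreasing $D$. Averaging over $p\le t$ gives (1). A valid procedure thus has FDR at most $\alpha$ for every labelling, which gives property 2.

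In an inactive group, the conditional probability that $i$ is null is $(1-\xi)(1-\omega\varepsilon\varphi(P_i))\ge(1-\xi)^2$. In an active group with $L(P_i)\le\tau$ we have $\psi(P_i)\le0$, and the conditional probability is
$$(1-\xi)\,\frac{1+\varepsilon\varphi(P_i)}{1+\varepsilon\varphi(P_i)+\varepsilon\psi(P_i)}\ge1-\xi .$$
Finally, $Y=|\{i:L(P_i)>\tau\}|$ satisfies $\mathbb EY\le(n/\tau+n_1)\,\mathbb P_1\{L>\tau\}$. Here $n/\tau=O(n_1)$ and $\log\tau=(\beta+\gamma)\log s+O(1)$. So $\mathbb EY=o(n_1)$ when $r<\beta+\gamma$, which is property 3. □
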